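\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{$C^k$ Koopman Embeddings at Resonant Saddles and Kernel Methods for the Approximation of Stable Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal eigenfunctions of the Koopman operator linearize a system near an equilibrium, and their zero sets give its stable manifold. At a resonant saddle they need not be smooth, and every Hamiltonian saddle is resonant. In this paper, we show that resonances can be traded for extra dimensions. For a $C^\infty$ vector field and every finite $k$, a neighborhood of any hyperbolic equilibrium has a $C^k$ embedding into a linear system of dimension $O(k)$. The same holds on every compact set whose complete orbits are finitely many hyperbolic equilibria and periodic orbits. Normally hyperbolic manifolds of quasiperiodic motion are also allowed, under reducibility and Diophantine conditions. When the complete orbits are finite in number and lie in the interior, the hypothesis is necessary even for a $C^1$ embedding. For each even $d$ we give a Hamiltonian saddle in $\RR^d$ whose least embedding dimension is exactly $dk$. The embeddings are built from Jordan chains of the Koopman generator, which can be computed by kernel collocation. On Lipschitz domains satisfying the hypothesis, with a Sobolev kernel of order $m+1>d/2+1$ and sufficiently long chains, the computed zero set locates compact pieces of the stable manifold with error $O(\rho^{m-d/2})$ in the fill distance $\rho$.
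\end{abstract}

\section{Introduction}

The Koopman operator turns a nonlinear flow into a linear evolution of functions. This is most useful when finitely many smooth functions span an invariant subspace and determine the state, because the system is then an invariant submanifold of a linear one. Near an equilibrium, the usual candidates are the principal eigenfunctions \cite{mezic}. Saddles matter most in several applications. There, the unstable eigenfunctions vanish on the stable manifold, which forms part of a stability boundary \cite{umathe} or, for the Hamiltonian system of an optimal control problem, determines the optimal feedback \cite{vaidya}. With such applications in view, Lee, Hamzi, Hou, Owhadi, Santin and Vaidya \cite{lee} compute principal eigenfunctions by collocation in a reproducing kernel Hilbert space (RKHS). All four of their examples are saddles. Later work applies the method to Lyapunov functions \cite{giesl} and adds penalties for eigenfunctions that blow up \cite{hov}.

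The error analysis of \cite{lee} rests on the assertion, Theorem 5 there, that the eigenfunction equation has a unique regular solution near any hyperbolic equilibrium. At saddles this can fail in three ways. First, solutions are not unique: for $\dot u=u$, $\dot v=-v$, every function $u\chi(uv)$ is an eigenfunction with eigenvalue $1$. Second, the eigenfunction may not extend to a domain that contains attractors. Third, a resonance among the eigenvalues may rule out a smooth eigenfunction on every neighborhood of the saddle. The last difficulty cannot be perturbed away in optimal control, where eigenvalues come in pairs $\pm\lambda$ and $\lambda=2\lambda+(-\lambda)$.

Resonance is the classical obstruction to smooth linearization. Sternberg's theorem \cite{sternberg} excludes it by hypothesis, and a resonant saddle may have no $C^1$ linearization \cite{hartman}. Linearizations of resonant germs in the original dimension involve logarithms and have limited regularity \cite{stowe,bny}; see also \cite{kl}. At a sink one can add variables instead: there are only finitely many resonant monomials, and adjoining them makes the Poincar\'e--Dulac normal form linear (cf.\ \cite{iy}). At a saddle there may be infinitely many, and this procedure need not terminate. The global theory is likewise concentrated on attractors. Kvalheim and Revzen \cite{kr} treat eigenfunctions on basins of attraction. Kvalheim and Arathoon \cite{ka} characterize smooth linearizing embeddings of compact invariant manifolds and of basins; for basins, their criterion asks for an exact linearization in the directions transverse to the attractor. Liu, Ozay and Sontag \cite{los} prove obstructions caused by multiple limit sets.

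In this paper, we prove that \emph{every} hyperbolic equilibrium of a $C^\infty$ vector field has, for every finite $k$, a local $C^k$ embedding into a linear system of dimension $O(k)$. To our knowledge, this is new for resonant saddles. The result is not only local. It holds on any compact set whose complete orbits form finitely many normally hyperbolic manifolds with quasiperiodic motion and reducible normal linearization, subject to a Diophantine condition that is automatic for equilibria and periodic orbits (Theorem~\ref{th:main}). If the complete orbits lie in the interior, these hypotheses are also necessary, apart from the Diophantine condition and the degree of smoothness of the first-order data (Theorem~\ref{th:converse}). The order $O(k)$ is optimal, and $k=\infty$ is impossible in general (Theorem~\ref{th:sharp}).

The embeddings consist mainly of Jordan chains whose length grows with $k$, even when the Jacobian is diagonal. Collocating such chains with a Sobolev kernel gives a linear method that approximates stable manifolds to any prescribed algebraic order, on Lipschitz domains of the above kind and with no nonresonance condition (Theorem~\ref{th:error}). Some condition on the domain is needed. On the square used for the Duffing oscillator in \cite{lee}, Sobolev collocation on uniform grids converges to zero near the saddle (Theorem~\ref{th:collapse}).

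Several ingredients are classical. The formal step is a version of the Jordan decomposition behind normal form theory \cite{iy}. Splitting a flat remainder along the stable and unstable manifolds goes back to Sternberg and Chen \cite{sternberg,chen}; see also \cite{blw}. Solvability of transport equations on compact sets without complete orbits is due to Duistermaat and H\"ormander \cite{dh}. Our lower bound uses the logarithms in the passage past a saddle, in the spirit of \cite{stowe}.

Section 2 fixes the notation, and Section 3 proves the embedding theorem and its converse. Section 4 describes the collocation method, Section 5 gives its error estimates, and Section 6 works through examples.

\section{Preliminaries on the Koopman Operator}

\subsection{Koopman Embeddings and Trapped Sets}

Consider the system
\begin{equation}
\dot x=f(x),\qquad f\in C^\infty(\RR^d,\RR^d),
\end{equation}
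with flow $s_t$ and Koopman generator $\cL=f\cdot\nabla$. We work near a compact set $\Omega$, so we may assume that $f$ has compact support.

\begin{definition}[Koopman Embedding]
A $C^k$ Koopman embedding on $\Omega$, of dimension $N$, is a $C^k$ embedding $F$ of an open neighborhood of $\Omega$ into $\RR^N$ such that $\cL F=AF$ for a constant matrix $A$.
\end{definition}

Thus $s_t(x)=F^{-1}(e^{tA}F(x))$ for as long as the orbit stays in $\Omega$. The trapped sets of $\Omega$ are the compact sets
\[
\Gamma^\pm(\Omega)=\{x: s_{\pm t}(x)\in\Omega\text{ for all }t\ge0\},\qquad \Lambda(\Omega)=\Gamma^+(\Omega)\cap\Gamma^-(\Omega).
\]
We omit the argument when it is $\Omega$. The set $\Lambda$ is the union of the complete orbits in $\Omega$. Orbits in $\Gamma^\pm$ approach $\Lambda$ as $t\to\pm\infty$.

For a square matrix $A$, let $V^s,V^c,V^u$ be the spectral subspaces for the eigenvalues with negative, zero and positive real part, and let $\pi^s,\pi^c,\pi^u$ be the spectral projections.

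\begin{lemma}\label{lem:split}
Let $X$ be a subspace such that $e^{tA}X\to X$ along some sequence $t\to+\infty$ and along some sequence $t\to-\infty$. Then $X$ is invariant under $\pi^s$, $\pi^c$ and $\pi^u$.
\end{lemma}

\begin{proof}
Let $Y$ be a complement of $X\cap\ker\pi^u$ in $X$. Uniformly over unit vectors $v\in Y$, the vector $e^{tA}\pi^uv$ grows exponentially as $t\to+\infty$, while $e^{tA}(v-\pi^uv)$ grows at most polynomially. So any limit of $e^{tA}Y$ along the first sequence is a subspace of $X\cap V^u$ of dimension $\dim\pi^uX$. Since $X\cap V^u\subset\pi^uX$, we get $\pi^uX\subset X$. The second sequence gives $\pi^sX\subset X$.
\end{proof}

\subsection{Hyperbolic Floquet Manifolds}

The next definition lets us treat equilibria, periodic orbits and invariant tori together. It involves only the flow on the manifold and its linearization there.

\begin{definition}[Hyperbolic Floquet Manifold]\label{def:floquet}
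A compact connected invariant $C^\infty$ submanifold $S$ without boundary is a hyperbolic Floquet manifold if:
\begin{itemize}
\item[i.] $s_t=\Theta_{t\omega}$ on $S$, for an action $\Theta$ of a torus $\RR^r/2\pi\ZZ^r$, $r\ge0$, and some $\omega\in\RR^r$.
\item[ii.] There are complex functions $y=(y_1,\dots,y_\nu)$ near $S$ that vanish on $S$ and whose differentials span its complexified conormal space at every point, such that $\cL y-By$ and its first derivatives vanish on $S$. Here $B$ is a constant matrix with no eigenvalue on the imaginary axis.
\end{itemize}
The data $\Theta,y$ are $C^\infty$ unless stated otherwise. We call $S$ Diophantine if, for every integer combination $c$ of the imaginary parts of the eigenvalues of $B$, there is $\tau>0$ such that
\begin{equation}\label{eq:dioph}
|l\cdot\omega+c|\ge(2+|l|)^{-\tau}\quad\text{for all } l\in\ZZ^r\text{ with } l\cdot\omega+c\neq0 .
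\end{equation}
\end{definition}

Condition \eqref{eq:dioph} permits exact resonances, and it always holds if $r\le1$. A hyperbolic equilibrium $x_e$ satisfies the definition with $r=0$, $y=x-x_e$ and $B=Df(x_e)$. A hyperbolic periodic orbit satisfies it with $r=1$, by Floquet's theorem. Our hypothesis on $\Omega$ is the following.

\medskip
\noindent\textbf{(H)} \emph{$\Lambda$ is a finite disjoint union of Diophantine hyperbolic Floquet manifolds.}
\medskip

We use the theory of normally hyperbolic manifolds in the following form.

\begin{proposition}[\cite{fenichel,hps}]\label{prop:nhim}
Let $S$ be a compact invariant $C^1$ submanifold without boundary. Suppose that $Ds_t$ grows at most polynomially on $TS$ as $|t|\to\infty$, and that the normal bundle $\RR^d/TS$ is the sum of two continuous invariant subbundles, one exponentially contracted and one exponentially expanded. Then $S$ is $C^\infty$, and it has $C^\infty$ local stable and unstable manifolds that meet transversally, exactly in $S$. Moreover, there are a neighborhood $U$ of $S$ and $C,\beta>0$ such that $s_{[0,t]}(x)\subset U$ implies
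\begin{equation}\label{eq:nhim}
\dist(s_t(x),W^u_{\rm loc})+\dist(x,W^s_{\rm loc})\le Ce^{-\beta t}.
\end{equation}
\end{proposition}

This applies to a hyperbolic Floquet manifold. Indeed, $Ds_t$ is bounded on $TS$, and every $x\in S$ is recurrent in both time directions. The complexified normal space at $x$ is identified with $X_x=Dy(x)\CC^d$, and $Dy(s_t(x))Ds_t(x)=e^{tB}Dy(x)$. Lemma~\ref{lem:split}, applied to $B$ and $X_x$, gives the splitting.

By \eqref{eq:nhim}, every complete orbit in $U$ lies in $S$. The sets $\Lambda(\Omega')$ decrease to $\Lambda$ as compact neighborhoods $\Omega'$ shrink to $\Omega$. Hence, under (H),
\begin{equation}\label{eq:enlarge}
\Lambda(\Omega')=\Lambda\quad\text{for every sufficiently small compact neighborhood $\Omega'$ of $\Omega$.}
\end{equation}

\subsection{Decomposition of Principal Jordan Chains}

Let the origin be an equilibrium, and write $f(x)=Ex+G(x)$ with $E=Df(0)$. Let $w\ne0$ be a generalized left eigenvector of $E$ for the eigenvalue $\lambda$, and put $w_j^\top=w^\top(E-\lambda)^j$. Let $q\ge1$ satisfy $w_q=0$, and let $J$ be the upper triangular Jordan block of size $q$ with eigenvalue $\lambda$.

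\begin{definition}[Principal Chain]
A principal chain of length $q$ for $(\lambda,w)$ is a $C^1$ map $\Phi=(\phi_0,\dots,\phi_{q-1})$ such that $\cL\Phi=J\Phi$ and
\begin{equation}\label{eq:decomp}
\phi_j(x)=w_j^\top x+h_j(x),\qquad h_j(0)=0,\quad\nabla h_j(0)=0.
\end{equation}
\end{definition}

With $h_q=0$, the nonlinear parts solve the linear first-order system
\begin{equation}\label{eq:pde}
\nabla h_j\cdot f-\lambda h_j-h_{j+1}=-w_j^\top G,\qquad 0\le j<q .
\end{equation}
A chain of length one is a principal eigenfunction. We call $\lambda$ nonresonant if it is not a sum of two or more eigenvalues of $E$, with repetitions allowed.

\section{Existence of Koopman Embeddings}

\subsection{The Embedding Theorem}

\begin{theorem}[Linearization without Nonresonance]\label{th:main}
Let $f$ be $C^\infty$ and let the compact set $\Omega$ satisfy (H). There is a constant $C_0=C_0(f,\Omega)$ such that, for every integer $k\ge1$:
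\begin{enumerate}
\item There is a $C^k$ Koopman embedding on $\Omega$ of dimension at most $C_0k$.
\item If $0\in\Omega$ is a hyperbolic equilibrium, every pair $(\lambda,w)$ has a $C^k$ principal chain on a neighborhood of $\Omega$, of any prescribed length $q\ge C_0k$. If $w$ is an eigenvector and $\lambda$ is nonresonant, $q=1$ is also possible.
\end{enumerate}
\end{theorem}

\begin{proof}
We solve the equation to high order along $\Lambda$ and then remove the remainder. The order needed for the second task depends on the eigenvalues of the linear system, but not on its size. The first task can be done by lengthening Jordan blocks, without adding eigenvalues.

\medskip
\textbf{Step 1: Formal Jordan Chains}

Fix a component $S$ of $\Lambda$. After a linear change of $y$, the matrix $B$ is in upper triangular Jordan form, with diagonal $\mu=(\mu_1,\dots,\mu_\nu)$. We work with germs along $S$ of smooth complex functions, and we extend functions on $S$ by a tubular projection. Let $\cI$ be the ideal of germs vanishing on $S$. By Taylor's formula and a partition of unity, the $y_j$ generate $\cI$, and the entries of $\cL y-By$ lie in $\cI^2$.

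Give the variables $y_j$ of each Jordan block the successive weights $e_j=\nu,\nu+1,\dots$, so that $\nu\le e_j\le2\nu-1$. Let $\cI_n$ be the ideal generated by the monomials $y^\alpha$ with $\alpha\cdot e\ge n$. Then
\[
\cI_\nu=\cI,\qquad \cI_{2\nu}=\cI^2,\qquad \cI_{2\nu p}\subset\cI^p,\qquad \cL y_j-\mu_jy_j\in\cI_{e_j+1}.
\]
Therefore $\cL\cI_n\subset\cI_n$. Moreover, for $a\in C^\infty(S)$ and $\alpha\cdot e=n$,
\begin{equation}\label{eq:graded}
\cL(ay^\alpha)\equiv\big(\cL_Sa+(\alpha\cdot\mu)a\big)y^\alpha\pmod{\cI_{n+1}},
\end{equation}
where $\cL_S$ is the generator on $S$. The torus action decomposes $a$ into Fourier components $a_l$, $l\in\ZZ^r$, with $\cL_Sa_l=i(l\cdot\omega)a_l$. They decay faster than any power of $|l|$ in every $C^p$ norm.

Let $\lambda$ be one of the $\mu_j$, or a number $il_0\cdot\omega$ with $l_0\in\ZZ^r$. We claim that, for $n\ge\nu$,
\begin{equation}\label{eq:induction}
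(\cL-\lambda)^q\phi\in\cI_n\quad\Longrightarrow\quad(\cL-\lambda)^{q+1}(\phi-\eta)\in\cI_{n+1}\ \text{ for some }\eta\in\cI_n .
\end{equation}
Write $(\cL-\lambda)^q\phi\equiv\sum_{\alpha\cdot e=n}\sum_l a_{\alpha,l}\,y^\alpha$ modulo $\cI_{n+1}$, and set
\[
\delta_{\alpha,l}=il\cdot\omega+\alpha\cdot\mu-\lambda,\qquad
\eta=\sum_{\delta_{\alpha,l}\ne0}\delta_{\alpha,l}^{-q}\,a_{\alpha,l}\,y^\alpha .
\]
The series converges in $C^\infty$ by \eqref{eq:dioph}. By \eqref{eq:graded}, $(\cL-\lambda)^q(\phi-\eta)$ is congruent to the sum of the terms with $\delta_{\alpha,l}=0$. One more application of $\cL-\lambda$ sends this sum into $\cI_{n+1}$, which proves \eqref{eq:induction}. If no $\delta_{\alpha,l}$ vanishes, the extra application is not needed.

We iterate \eqref{eq:induction}, starting from seeds of two kinds.
\begin{itemize}
\item[(a)] $\phi=c^\top y$, where $c$ is a generalized left eigenvector of $B$ for $\lambda$. Here $(\cL-\lambda)^\nu\phi\in\cI_{2\nu}$.
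\item[(b)] $\phi=a_l$ is a Fourier component, and $\lambda=il\cdot\omega$. Here $(\cL-\lambda)\phi\in\cI_\nu$.
\end{itemize}
For each integer $\ell\ge1$, iterating up to $n=4\nu\ell$ gives a smooth $\tilde\phi$ such that
\begin{equation}\label{eq:formal}
(\cL-\lambda)^q\tilde\phi\in\cI^{2\ell}\quad\text{for all }q\ge4\nu\ell .
\end{equation}
We have $\tilde\phi-\phi\in\cI^2$ in case (a), and $\tilde\phi-\phi\in\cI$ in case (b).

\medskip
\textbf{Step 2: Removal of a Flat Remainder}

By \eqref{eq:enlarge}, choose compact sets with $\Omega\subset O:=\inte\Omega_1$, $\Omega_1\subset\inte\Omega_2$ and $\Lambda(\Omega_2)=\Lambda$. Take $U$ and $\beta$ such that \eqref{eq:nhim} holds for all components of $\Lambda$. Let $M=1+\sup\|Df\|$, and let $R$ bound $|\operatorname{Re}\mu_j|$ for all components. Let $\ell$ be the least integer with
\begin{equation}\label{eq:ell}
\beta(\ell-k)>kM+R+1 .
\end{equation}
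Note that $\ell=O(k)$. Let $J$ be a matrix of any size with spectrum in $\{|\operatorname{Re}z|\le R\}$. Let $g$ be a smooth vector function whose derivatives of order less than $2\ell$ vanish on $\Lambda$. We claim that
\begin{equation}\label{eq:cohom}
(\cL-J)b=g\ \text{ on }O,\qquad b=0,\ Db=0\ \text{ on }\Lambda,
\end{equation}
has a solution $b\in C^k(O)$.

We first split $g$. By compactness, there is $T$ such that every orbit segment of duration $2T$ in $\Omega_2$ has its midpoint in $U$. Put $U'=\bigcap_{|\tau|\le T}s_\tau(U)$, a neighborhood of $\Lambda$. Since $\Gamma^+(\Omega_2)\cap\Gamma^-(\Omega_2)=\Lambda$, we can cover $\Omega_2$ by finitely many open sets of three types:
\begin{itemize}
\item[(1)] coordinate boxes $(\theta,u,v)$ in $U'$, centered on $\Lambda$, in which $W^u_{\rm loc}=\{v=0\}$ and $W^s_{\rm loc}=\{u=0\}$;
\item[(2)] balls whose closures miss $\Gamma^-(\Omega_2)$;
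\item[(3)] balls whose closures miss $\Gamma^+(\Omega_2)$.
\end{itemize}
Split $g$ by a subordinate partition of unity. Assign the pieces of type (2) to $g_1$ and those of type (3) to $g_2$. In a box of type (1), Taylor's formula gives $g=\sum_{|\alpha|+|\gamma|=2\ell}u^\alpha v^\gamma g_{\alpha\gamma}$ with smooth coefficients. After multiplying by the partition function, assign the terms with $|\gamma|\ge\ell$ to $g_1$, and the others, which have $|\alpha|>\ell$, to $g_2$. Then $g=g_1+g_2$ on $\Omega_2$, and
\begin{equation}\label{eq:decay}
s_{[0,t]}(x)\subset\Omega_2\quad\Longrightarrow\quad\max_{|\alpha|\le k}|(\partial^\alpha g_1)(s_t(x))|\le Ce^{-\beta(\ell-k)t}.
\end{equation}
Indeed, for large $t$ no such segment ends in a ball of type (2), by compactness. If it ends in a box of type (1), then $s_{[T,t]}(x)\subset U$ by the choice of $T$ and $U'$. So \eqref{eq:nhim} gives $|v|\le Ce^{-\beta t}$ at its endpoint.

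Next we stop orbits smoothly when they leave the domain. Choose a smooth $\sigma\ge0$ that vanishes on $\Omega_1$ and equals a large constant outside a small neighborhood of $\Omega_1$. Since $f$ is bounded, we can arrange that $\sigma$ has integral greater than $1$ along every orbit segment joining $\Omega_1$ to the complement of $\Omega_2$. Take a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $x\in O$ define
\[
\kappa_t(x)=\chi\Big(\int_0^t\sigma(s_\tau(x))\,d\tau\Big),\qquad
b_1(x)=-\int_0^\infty\kappa_t(x)\,e^{-tJ}g_1(s_t(x))\,dt .
\]
The function $\kappa_t$ vanishes near $x$ unless $s_{[0,t]}(x)\subset\Omega_2$. Gronwall's inequality gives $|\partial^\alpha s_t|+|\partial^\alpha\kappa_t|\le C_\alpha e^{|\alpha|Mt}$ for $|\alpha|\ge1$. Also $\|e^{-tJ}\|\le C_Je^{(R+1)t}$, where the size of $J$ affects only the constant. By \eqref{eq:decay} and \eqref{eq:ell}, the integrand decays exponentially in $C^k(O)$, so $b_1\in C^k(O)$.

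Since $\sigma=0$ on $O$, we have $\cL\kappa_t=\partial_t\kappa_t$ there. Hence
\[
(\cL-J)b_1=-\int_0^\infty\partial_t\big[\kappa_t\,e^{-tJ}g_1\circ s_t\big]\,dt=g_1 .
\]
Both $g_1$ and $Dg_1$ vanish on the invariant set $\Lambda$, so $b_1$ and $Db_1$ do too. The same argument with time reversed solves $(\cL-J)b_2=g_2$. Then $b=b_1+b_2$ solves \eqref{eq:cohom}.

\medskip
\textbf{Step 3: Exact Jordan Chains}

Take $\tilde\phi$ and $q$ as in \eqref{eq:formal}, with $\ell$ from \eqref{eq:ell}. Multiply $\tilde\phi$ by a cutoff equal to $1$ near $S$ and to $0$ near the other components of $\Lambda$. Let $J$ be the Jordan block of size $q$ with eigenvalue $\lambda$, and put
\[
\Phi^0=\big(\tilde\phi,(\cL-\lambda)\tilde\phi,\dots,(\cL-\lambda)^{q-1}\tilde\phi\big).
\]
Step 2 applies to $g=(\cL-J)\Phi^0=(0,\dots,0,(\cL-\lambda)^q\tilde\phi)$. The map $\Phi=\Phi^0-b$ is $C^k$, satisfies $\cL\Phi=J\Phi$ on $O$, and agrees with $\Phi^0$ to first order on $\Lambda$.

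A hyperbolic equilibrium is a component of $\Lambda$, because $Ds_t$ is bounded on $T\Lambda$. So the seed $w^\top x$ gives part 2. If $w$ is an eigenvector and $\lambda$ is nonresonant, the iteration in Step 1 starts with $q=1$ and never raises $q$.

\medskip
\textbf{Step 4: Separation of Trapped Points}

On each component $S$, take the following seeds: the $y_j$, the constant $1$, and finitely many Fourier components that together embed $S$. Such components exist because the Fourier series of the coordinate functions converge in $C^1(S)$. The seeds do not depend on $k$.

Let $F_0$ list the real and imaginary parts of the resulting chains, each of length $4\nu\ell$. It has $O(k)$ components and satisfies $\cL F_0=A_0F_0$ on $O$. The constants separate the components of $\Lambda$, the Fourier seeds embed each component, and the $y_j$ detect the normal directions. So $F_0$ is injective and immersive on $\Lambda$, and hence embeds a neighborhood of $\Lambda$.

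Orbits in $\Gamma^+$ eventually remain in this neighborhood, and $F_0\circ s_t=e^{tA_0}F_0$ near each point of $\Gamma^+$. Thus $F_0$ is injective on $\Gamma^+$ and immersive at its points. The same holds for $\Gamma^-$.

Suppose that $F_0(x)=F_0(x')=z$ with $x\in\Gamma^+$ and $x'\in\Gamma^-$. Then $e^{tA_0}z$ is bounded on $\RR$, so $e^{t_jA_0}z\to z$ for some $t_j\to\infty$. Since $s_t(x)$ approaches $\Lambda$, we get $z=F_0(x'')$ with $x''\in\Lambda$. Therefore $x=x''=x'$.

\medskip
\textbf{Step 5: Separation of the Remaining Points}

Let $x\in\Omega\setminus(\Gamma^+\cup\Gamma^-)$. Choose an embedded orbit arc through $x$ with both ends outside $\Omega$; on a periodic orbit, take it shorter than a period. A thin flow box around the arc has coordinates $(t,\xi)$ with $f=\partial_t$ and $x=(0,0)$, and its two ends miss $\Omega$. Define
\[
\Psi_x=\chi_1(t)\chi_2(\xi)\,e^t\,(1,\xi)\in\RR^d,
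\]
extended by zero. Here the cutoff $\chi_2$ equals $1$ near $0$, and the cutoff $\chi_1$ differs from $1$ only at the ends of the box, away from $\Omega$. Then $\Psi_x$ is smooth and $\cL\Psi_x=\Psi_x$ near $\Omega$. It is immersive at $x$, and $x$ is the only point of $\Omega$ where it takes the value $(1,0)$.

By compactness, $F_0$ and finitely many $\Psi_x$ form an immersion at every point of $\Omega$. This immersion separates all sufficiently close pairs of distinct points. By compactness again, finitely many more $\Psi_x$ separate the other pairs. Collect all these $\Psi_x$ in one map $\Psi$ with values in $\RR^n$.

If $n>2d+1$, Sard's theorem gives a vector that is neither a multiple of a difference $\Psi(x)-\Psi(x')$ nor of the form $D\Psi(x)\xi$. Projecting along it preserves the separation properties and the equation $\cL\Psi=\Psi$. So we may take $n\le2d+1$. The map $F=(F_0,\Psi)$ is injective and immersive on $\Omega$, and therefore embeds a neighborhood of $\Omega$. This proves part 1.
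\end{proof}

\begin{remark}
Near a hyperbolic equilibrium, the principal chains of a basis of generalized eigenvectors already form an embedding. Thus every such germ is $C^k$ conjugate to the restriction, to a locally invariant submanifold, of a linear system with the same set of eigenvalues as $E$.
\end{remark}

\subsection{Necessity of the Hypotheses}

For compact invariant manifolds and for attractors, the torus action and the normal hyperbolicity below were found in \cite{ka}. To cover sets of saddle type we use the following theorem of Bonatti and Crovisier.

\begin{proposition}[\cite{bc}]\label{prop:bc}
Let a compact invariant set $\Lambda$ of a diffeomorphism have a partially hyperbolic splitting $E^s\oplus E^c\oplus E^u$. Suppose that the strong stable and strong unstable manifolds of each $x\in\Lambda$ meet $\Lambda$ only at $x$. Then $\Lambda$ lies in the interior of a locally invariant $C^1$ submanifold that is tangent to $E^c$ along $\Lambda$.
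\end{proposition}

\begin{theorem}[Converse]\label{th:converse}
Suppose that $\Lambda\subset\inte\Omega$ and that there is a $C^k$ Koopman embedding on $\Omega$, with $k\ge1$. Then $\Lambda$ is a finite disjoint union of hyperbolic Floquet manifolds with data $\Theta,y$ of class $C^k$.
\end{theorem}

\begin{proof}
Let $\cL F=AF$. Let $V^0\subset V^c$ be the space of vectors with bounded orbit under $e^{tA}$, $t\in\RR$. A vector of $V^c$ with a bounded half-orbit lies in $V^0$, and $e^{tA}$ acts isometrically on $V^0$ in a suitable norm. Clearly $F(\Lambda)\subset V^0$. The closure of $\{e^{tA}|_{V^0}\}$ is a torus that preserves $F(\Lambda)$. Let $\Theta$ be the induced action on $\Lambda$.

Every $x\in\Lambda$ is recurrent, so Lemma~\ref{lem:split} applies to $DF(x)\RR^d$. The preimages of $V^s,V^c,V^u$ under $DF(x)$ therefore form a continuous invariant splitting $E^s\oplus E^c\oplus E^u$ over $\Lambda$. The flow contracts $E^s$ and expands $E^u$ exponentially, and its growth on $E^c$ is at most polynomial. Since it is isometric on $F(\Lambda)$, distinct points of $\Lambda$ are never asymptotic.

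Apply Proposition~\ref{prop:bc} to $s_1$, separately on the finitely many pieces of $\Lambda$ where the three dimensions are constant. We obtain a locally invariant manifold $\Sigma$. The map $\pi^cF|_\Sigma$ is injective and immersive on $\Lambda$. So it is injective on a compact neighborhood $Q$ of $\Lambda$ in $\Sigma$. Shrink $Q$ so that $s_{\pm1}(Q)\subset\Sigma$ and $s_{[-1,1]}(Q)\subset\Omega$.

Suppose that points $x_n\in Q\setminus\Lambda$ approach $\Lambda$. Then some $x\in Q\setminus\Lambda$ has all its forward iterates, or all its backward iterates, in $Q$. Indeed, if every $x_n$ leaves $Q$ under forward iteration, the exit times tend to infinity. The last iterates before the first exit stay away from $\Lambda$, and any limit of them has all its backward iterates in $Q$.

The corresponding half-orbit of $x$ lies in $\Omega$, so it approaches $\Lambda$. The vector $z=\pi^cF(x)$ has a bounded half-orbit, so $z\in V^0$. Hence the distance from $e^{tA}z$ to $F(\Lambda)$ is constant. It is positive because $\pi^cF$ is injective on $Q$, and this is a contradiction.

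Thus $\Lambda$ is open in $\Sigma$, so it is a compact $C^1$ submanifold with $T\Lambda=E^c$. It is $C^\infty$ by Proposition~\ref{prop:nhim}, and then $\Theta$ is $C^k$. Finally, $y=(\pi^s+\pi^u)F$ vanishes on $\Lambda$, has $\ker Dy=T\Lambda$ there, and satisfies $\cL y=By$ with $B=A|_{V^s\oplus V^u}$.
\end{proof}

A Floquet manifold with finitely many orbits is an equilibrium or a periodic orbit. The two theorems therefore give an exact criterion in this case.

\begin{corollary}
Suppose that $\Lambda$ consists of finitely many orbits and lies in $\inte\Omega$. The following are equivalent:
\begin{itemize}
\item[i.] There is a $C^1$ Koopman embedding on $\Omega$.
\item[ii.] There is a $C^k$ Koopman embedding on $\Omega$ for every finite $k$.
\item[iii.] Every orbit in $\Lambda$ is a hyperbolic equilibrium or a hyperbolic periodic orbit.
\end{itemize}
\end{corollary}

\section{RKHS-based Computational Framework}\label{sec:rkhs}

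\subsection{Sobolev Kernels}

In this section and the next, $\Omega$ is the closure of a bounded Lipschitz domain, and $0\in\inte\Omega$ is a hyperbolic equilibrium. Fix an integer $m>d/2$. Let $K$ be a real kernel whose RKHS $\cH$ equals $W_2^{m+1}(\Omega)$ with an equivalent norm, for example a Mat\'ern kernel. We allow complex-valued functions. The elements of $\cH$ have H\"older continuous gradients.

For a finite set $Z\subset\Omega$, let $\rho=\sup_{x\in\Omega}\dist(x,Z)$ be its fill distance.

\begin{proposition}[\cite{nww,alt}]\label{prop:sampling}
There are $C,\rho_0>0$ such that, if $\rho<\rho_0$ and $g\in W_2^m(\Omega)$ vanishes on $Z$, then
\[
\|g\|_{L_\infty(\Omega)}\le C\rho^{m-d/2}\|g\|_{W_2^m(\Omega)},\qquad
\|g\|_{L_2(\Omega)}\le C\rho^{m}\|g\|_{W_2^m(\Omega)} .
\]
\end{proposition}

\subsection{Solving the chain equations from data}

Given $(\lambda,w)$ and $q$, we solve
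\begin{equation}\label{eq:opt}
\begin{aligned}
\min_{h\in\cH^q}\quad&\sum_{j<q}\|h_j\|_K^2\\
\text{s.t.}\quad&h_j(0)=0,\quad\nabla h_j(0)=0,\quad 0\le j<q,\\
&\text{\eqref{eq:pde} holds at every }z\in Z .
\end{aligned}
\end{equation}
For $q=1$ this is the method of \cite{lee} without regularization. The constraints read $\vartheta(h)=Y$, where $\vartheta$ is a list of $q(|Z|+d+1)$ bounded linear functionals. If they are consistent, the unique minimizer is
\[
h_Z=K(\cdot,\vartheta)\,K(\vartheta,\vartheta)^{+}\,Y .
\]
Here $K(\cdot,\vartheta)$ lists the Riesz representers of the functionals, and $K(\vartheta,\vartheta)^+$ is the pseudoinverse of their Gram matrix. Let $\Phi_Z$ be given by \eqref{eq:decomp} with $h=h_Z$, and let $r_Z=(\cL-J)\Phi_Z$ be its residual.

Suppose that $E$ has $d_u\ge1$ eigenvalues $\lambda_1,\dots,\lambda_{d_u}$ with positive real part, counted with multiplicity. Choose corresponding linearly independent generalized left eigenvectors $w^{(i)}$, real for real eigenvalues and in conjugate pairs otherwise. Solve \eqref{eq:opt} for each of them. Conjugate data give conjugate solutions, so the real and imaginary parts of the leading functions $\phi^{(i)}_0$ form a map
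\[
P_Z:\Omega\to\RR^{d_u}.
\]
We use its zero set to approximate
\[
W=\{x: s_t(x)\in\inte\Omega\text{ for all }t\ge0,\ s_t(x)\to0\text{ as }t\to\infty\}.
\]
Under (H), all these orbits stay close to $0$ after a common time $T$. So $W$ is an open subset of $s_{-T}(W^s_{\rm loc}(0))$, and it is a smooth embedded submanifold of codimension $d_u$.

\section{Error Estimates}

Chains at a saddle are not unique, so the residual cannot control the distance to a given chain on all of $\Omega$. It does control the values on $\Gamma^+$. Let $\operatorname{Re}\lambda>0$ and $\Phi\in C^1(\Omega)$, and put $r=(\cL-J)\Phi$. Integrating the derivative of $e^{-tJ}\Phi(s_t(x))$ gives
\begin{equation}\label{eq:path}
\Phi(x)=-\int_0^\infty e^{-tJ}r(s_t(x))\,dt,\qquad x\in\Gamma^+ .
\end{equation}
This is a variant of the path-integral formula of \cite{deka}.

\begin{theorem}[Convergence to the Stable Manifold]\label{th:error}
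In the setting of Section~\ref{sec:rkhs}, assume (H) and let $q\ge C_0(m+1)$. For an eigenvector with a nonresonant eigenvalue, $q=1$ is also allowed. Then:
\begin{enumerate}
\item Problem \eqref{eq:opt} is feasible. As $\rho\to0$, $\Phi_Z$ converges in $\cH^q$ to the principal chain $\Phi^\dagger$ whose nonlinear part has least norm, and $\|r_Z\|_{L_\infty(\Omega)}\le C\rho^{m-d/2}$.
\item Let $W_0\subset W$ be compact, and let $N_x$, $x\in W_0$, be a continuous family of linear complements of $T_xW$. There are $\delta,\rho_1,C>0$ with the following property. If $\rho<\rho_1$ and $x\in W_0$, the equation $P_Z(x+\xi)=0$ has exactly one solution $\xi\in N_x$ with $|\xi|\le\delta$, and
\[
|\xi|\le C\rho^{m-d/2}.
\]
\end{enumerate}
The constants do not depend on $Z$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Convergence of the Chains}

By Theorem~\ref{th:main} with $k=m+1$, the nonlinear parts of the principal chains in $\cH^q$ form a nonempty closed affine set. Let $h^\dagger$ be its element of least norm. It is feasible for every $Z$, so $\|h_Z\|\le\|h^\dagger\|$. Hence $r_Z$ is bounded in $W_2^m(\Omega)$. It vanishes on $Z$, and Proposition~\ref{prop:sampling} gives the residual bound.

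Any weak limit of $h_Z$ as $\rho\to0$ therefore solves \eqref{eq:pde} with the conditions in \eqref{eq:decomp}. Its norm is at most $\|h^\dagger\|$, so it equals $h^\dagger$. The bound $\|h_Z\|\le\|h^\dagger\|$ makes the convergence strong. In particular, $P_Z$ converges in $C^1(\Omega)$ to a map $P^\dagger$. By \eqref{eq:path}, the unstable limit chains vanish on $W$, and
\begin{equation}\label{eq:small}
\sup_{W}|P_Z|\le C\rho^{m-d/2}.
\end{equation}

\textbf{Step 2: Nondegeneracy of the Limit}

We show that $\ker DP^\dagger(x)=T_xW$ for $x\in W$. One inclusion holds because $P^\dagger=0$ on $W$. For the other, take $\xi\notin T_xW$, and let $\Phi^{(i)}$ be the limit chain of $(\lambda_i,w^{(i)})$. Put
\[
\zeta_i(t)=D\Phi^{(i)}(s_t(x))\,Ds_t(x)\xi=e^{tJ_i}\zeta_i(0).
\]
Each component $\zeta_{i,j}(t)$ is $e^{\lambda_it}$ times a polynomial.

For large $t$, let $\xi^u(t)\neq0$ be the projection of $Ds_t(x)\xi$ onto the unstable subspace of $E$ along $T_{s_t(x)}W$. The derivative $D\Phi^{(i)}$ annihilates $TW$ and is H\"older continuous, and $s_t(x)\to0$ exponentially. So, for some $\varepsilon>0$,
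\begin{equation}\label{eq:zeta}
\zeta_{i,j}(t)=(w^{(i)}_j)^\top\xi^u(t)+O\big(e^{-\varepsilon t}|\xi^u(t)|\big).
\end{equation}
The $w^{(i)}$ are coordinates on the unstable subspace, so $|\xi^u(t)|\le C\max_i|\zeta_i(t)|$ for large $t$. In particular, some $\zeta_i$ is nonzero. Choose such an $i$ with $a=\operatorname{Re}\lambda_i$ as large as possible. Then $|\xi^u(t)|=O(e^{(a+\varepsilon/2)t})$.

Write $w^{(i)}_j=\sum_lc_{jl}w^{(l)}$, where the sum runs over the $l$ with $\lambda_l=\lambda_i$. By \eqref{eq:zeta},
\[
\zeta_{i,j}(t)-\sum_lc_{jl}\,\zeta_{l,0}(t)=O\big(e^{(a-\varepsilon/2)t}\big).
\]
The left side is $e^{\lambda_it}$ times a polynomial, so it vanishes identically. Since $\zeta_i(0)\ne0$, some $\zeta_{l,0}(0)$ is nonzero. This says that $DP^\dagger(x)\xi\ne0$.

\medskip
\textbf{Step 3: Location of the Zeros}

By Step 2 and compactness, the maps $D_x=DP^\dagger(x)|_{N_x}$ have uniformly bounded inverses for $x\in W_0$. Since $P_Z\to P^\dagger$ in $C^1$, we can choose $\delta$ and $\rho_1$ so that
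\[
\xi\mapsto\xi-D_x^{-1}P_Z(x+\xi)
\]
has Lipschitz constant at most $1/2$ on the ball $|\xi|\le\delta$ in $N_x$. By \eqref{eq:small}, it maps this ball into itself once $\rho_1$ is small enough. Its unique fixed point satisfies $|\xi|\le2\|D_x^{-1}\|\,|P_Z(x)|\le C\rho^{m-d/2}$.
\end{proof}

\begin{remark}
The rate concerns the residual and the zero set near $W_0$. We claim no rate for $\Phi_Z-\Phi^\dagger$, and $P_Z$ may have other zeros away from $W_0$.
\end{remark}

The next theorem describes the method when the domain traps a set of orbits of positive measure.

\begin{theorem}[Collapse on the Trapped Set]\label{th:collapse}
In the setting of Section~\ref{sec:rkhs}, without assuming (H), fix $(\lambda,w)$ with $\operatorname{Re}\lambda>0$, a length $q$ with $w_q=0$, and $c>0$. Consider sets $Z$ with no point in $\{0<|x|<c\rho\}$. Then \eqref{eq:opt} is feasible, and
\[
\|\Phi_Z\|_{L_2(\Gamma^+)}\to0\quad\text{as }\rho\to0 .
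\]
If $\Gamma^+$ is a neighborhood of the origin, then $(\lambda,w)$ has no principal chain on $\Omega$, of any length.
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth cutoff supported in $\{|x|<c\}$ and equal to $1$ near $0$. The functions $h_j(x)=(\chi(x/\rho)-1)\,w_j^\top x$ are feasible, and their norms are $O(\rho^{d/2-m})$. Hence $\|r_Z\|_{W_2^m}\le C\rho^{d/2-m}$. Proposition~\ref{prop:sampling} gives $\|r_Z\|_{L_\infty}\le C$ and $\|r_Z\|_{L_2}\le C\rho^{d/2}$.

So $\|r_Z\circ s_t\|_{L_2(\Gamma^+)}$ is bounded uniformly in $t$ and $Z$, and it tends to zero for each fixed $t$. Formula \eqref{eq:path}, Minkowski's inequality and dominated convergence prove the first claim. By \eqref{eq:path}, an exact chain vanishes on $\Gamma^+$. If $\Gamma^+$ is a neighborhood of the origin, this contradicts $\nabla\phi_0(0)=w$.
\end{proof}

\section{Examples}

\subsection{A Resonant Hamiltonian Saddle}

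Let $d=2n$, and let $\lambda_1,\dots,\lambda_n$ be distinct positive numbers. Consider
\begin{equation}\label{eq:example}
\dot u_i=\lambda_iu_i(1+u_iv_i),\qquad\dot v_i=-\lambda_iv_i(1+u_iv_i),\qquad1\le i\le n .
\end{equation}
This system has the Hamiltonian $\sum_i\lambda_i(u_iv_i+u_i^2v_i^2/2)$.

\begin{theorem}[Exact Embedding Dimension]\label{th:sharp}
For every integer $k\ge1$, the least dimension of a $C^k$ Koopman embedding of \eqref{eq:example} near the origin is $dk$. In particular, there is no $C^\infty$ Koopman embedding.
\end{theorem}

\begin{proof}
We first treat one plane, with $\lambda_1=1$ after rescaling time. Put $I=uv$, so that $\cL I=0$.

\medskip
\textbf{Step 1: Upper Bound}

For $u\ne0$ near the origin, let $X=I\log|u|/(1+I)$. Then $\cL X=I$ and $\cL(ue^{-X})=ue^{-X}$. So the functions
\[
\phi_j=uI^je^{-X}\sum_{0\le p<k-j}\frac{X^p}{p!},\qquad0\le j\le k,
\]
satisfy $(\cL-1)\phi_j=\phi_{j+1}$ for $j<k$, and $\phi_k=0$. The difference $\phi_j-uI^j$ equals $u^{k+1}(\log|u|)^{k-j}$ times a smooth function of $(u,v,u\log|u|)$. Its derivatives of order at most $k$ tend to zero uniformly as $u\to0$. Thus each $\phi_j$ extends to a $C^k$ function, and $\nabla\phi_0(0)=(1,0)$. Exchanging $u$ and $v$ gives a chain for the eigenvalue $-1$. The two chains form a local embedding of dimension $2k$.

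\medskip
\textbf{Step 2: Lower Bound}

Let $F$ be a $C^k$ embedding with $\cL F=AF$, and let $q$ be the algebraic multiplicity of the eigenvalue $1$ of $A$. We have $A\,DF(0)=DF(0)E$, and $DF(0)$ is injective. So there is a vector $c$ with $c^\top(A-1)^q=0$ and $c^\top DF(0)=(1,0)$. Put $\phi_j=c^\top(A-1)^jF$. Since $AF(0)=0$, we have $\phi_0(0)=0$. Fix a small $\delta>0$, so that $\phi_0(\delta,0)\ne0$.

For small $I>0$, the orbit of $(I/\delta,\delta)$ reaches $(\delta,I/\delta)$ at the time $T$ given by $(1+I)T=\log(\delta^2/I)$. Thus $e^{-T}=\delta^{-2}Ie^{IT}$. The relation $F\circ s_T=e^{TA}F$ gives
\begin{equation}\label{eq:dulac}
\delta^{-2}Ie^{IT}\,\phi_0(\delta,I/\delta)=\sum_{j<q}\frac{T^j}{j!}\,\phi_j(I/\delta,\delta).
\end{equation}
Suppose that $k\ge q+1$. Expand the exponential, and expand the $C^k$ functions in \eqref{eq:dulac} to order $q+1$ in $I$. We find that a finite linear combination of the functions $I^aT^j$ is $o(I^{q+1}T^q)$ as $I\to0^+$. The coefficient of $I^{q+1}T^q$ in it is $\phi_0(\delta,0)/(\delta^2q!)\ne0$, because the right side has no term with $T^q$.

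Since $T\sim\log(1/I)$, distinct functions $I^aT^j$ have different orders of magnitude. The dominant term of the combination is therefore at least of order $I^{q+1}T^q$, a contradiction. Hence $q\ge k$. By symmetry, the eigenvalue $-1$ also has multiplicity at least $k$.

\medskip
\textbf{Step 3: Higher Dimensions}

The product of the planar embeddings has dimension $dk$. Conversely, any embedding restricts to each invariant plane $(u_i,v_i)$ with the same matrix $A$. By Step 2, each of the $d$ distinct numbers $\pm\lambda_i$ is an eigenvalue of $A$ of multiplicity at least $k$.
\end{proof}

With $q=1$, the argument from \eqref{eq:dulac} shows that \eqref{eq:example} has no $C^2$ principal eigenfunction.

\subsection{The Duffing Oscillator}

The system $\dot x_1=x_2$, $\dot x_2=-x_2/2+x_1-x_1^3$ is treated in \cite{lee} on $\Omega=[-2,2]^2$. Its energy $x_2^2/2-x_1^2/2+x_1^4/4$ has time derivative $-x_2^2/2$. The set where the energy is at most $1$ is forward invariant, lies in $\Omega$, and is a neighborhood of all three equilibria. By Theorem~\ref{th:collapse}, the unstable principal eigenfunction of the origin does not exist on $\Omega$. With a Sobolev kernel and uniform grids on $\Omega$, the collocation solutions tend to zero in $L_2$ on this sublevel set. The experiment in \cite{lee} uses a Gaussian kernel, to which the nonexistence statement applies but the convergence statement does not.

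Now remove two open discs, of any radius less than $1$, centered at the sinks $(\pm1,0)$. By LaSalle's principle, a complete orbit in the remaining set tends to the origin in both time directions. Its energy is then constant, so it is the origin. Hence (H) holds, and Theorem~\ref{th:error} gives the rate $\rho^{m-1}$ on compact pieces of the separatrix whose forward orbits stay in the interior of the new domain.

\subsection{Gradient Systems}

Let $f=-\nabla V$ on a compact Lipschitz domain whose critical points are nondegenerate and interior. Assume that no orbit in the domain joins two saddles with $d_u=1$. This holds if stable and unstable manifolds are transverse. The stable manifolds of such saddles supply the codimension-one pieces of stability boundaries \cite{chw}.

Remove small open balls around all the other critical points. Every bounded complete orbit of a gradient flow has critical points as its limits, so $\Lambda$ now consists of the saddles with $d_u=1$. Theorem~\ref{th:error} applies to each of them. For the three-dimensional example of \cite{lee}, it suffices to remove balls around the two minima.

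\subsection{Optimal Feedback}

Consider $\dot x=a(x)+b(x)u$ in $\RR^n$, with running cost $c(x)+|u|^2/2$, smooth data and $a(0)=0$. The Hamiltonian is
\[
H(x,p)=p\cdot a(x)-\tfrac12|b(x)^\top p|^2+c(x).
\]
Let $V$ be a smooth solution of $H(x,\nabla V)=0$ on an open set containing $0$, with $\nabla V(0)=0$. Assume that the closed loop $\dot x=a-bb^\top\nabla V$ has a Hurwitz Jacobian at $0$. Let $X_0$ be a compact set whose closed-loop orbits stay in the domain of $V$ and tend to $0$.

The graph of $\nabla V$ is invariant under the Hamiltonian flow and carries the closed-loop dynamics. So the origin of $\RR^{2n}$ is a hyperbolic saddle with $d_u=n$, and it is necessarily resonant. Let $\Omega$ be a Lipschitz domain that satisfies (H) and contains in its interior the graph of $\nabla V$ over the closure of the forward orbits of $X_0$. By \eqref{eq:enlarge}, every sufficiently small Lipschitz neighborhood of this graph qualifies.

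Apply Theorem~\ref{th:error} with $N_x=\{0\}\times\RR^n$, $m>n$ and $q\ge C_0(m+1)$. For small $\rho$ and $x\in X_0$, the equation $P_Z(x,p)=0$ has a unique solution $p_Z(x)$ near $\nabla V(x)$, and
\[
\sup_{x\in X_0}|p_Z(x)-\nabla V(x)|\le C\rho^{m-n}.
\]
The feedback $-b^\top p_Z$ converges at the same rate.

\section{Conclusion}

For a $C^\infty$ vector field, resonances at hyperbolic equilibria and periodic orbits do not prevent an exact finite-dimensional linear representation of any finite smoothness. They force at most a linear growth of the dimension with the smoothness, and this growth does occur. When a compact domain has finitely many complete orbits, all in its interior, such representations exist exactly when these orbits are hyperbolic equilibria or periodic orbits.

For computation, this suggests two changes to kernel collocation at a saddle: solve for a Jordan chain, and cut the connecting orbits out of the domain. With Sobolev kernels, the resulting linear method recovers compact pieces of the stable manifold to any prescribed algebraic order. Our error estimates do not cover Gaussian kernels or noisy data, and we have not studied the conditioning of the method as the chain length grows.

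\end{document}
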